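# Zero Capacity and a Product Law for the State-Dependent Generalized Multiple-Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete memoryless generalized multiple-access channel (GMAC) in which each encoder knows part of the state noncausally and overhears the channel. For two users, we give a single-letter expression that determines the capacity region to within a constant factor, provided that all transition probabilities and all nonzero state probabilities are at least $\kappa$. The factor is a fixed power of $1/\kappa$, so the result identifies the order of the capacity when links are weak. Besides a direct term and a decode-and-forward term, the expression contains *products* of mutual informations. On the same class of channels, the sum-rate of the multi-layer Gelfand–Pinsker region of Emadi, Khormuji, Skoglund and Aref has the order of the direct terms alone. This determines, up to a constant, the factor by which that sum-rate can be improved. For any number of users and every finite-alphabet channel, we then give a necessary and sufficient single-letter condition for a user to have a positive rate. Finally, we find the exact capacity region of a binary family. It includes a two-user channel with sum capacity one bit on which the multi-layer region contains no positive rate.

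## I. Introduction

Users of a wireless uplink overhear one another and can therefore cooperate. Carleial [2] and Willems [3] derived achievable regions for the resulting model, the GMAC, which includes the relay channel [4]. The users may also know part of the interference. For a single user, Shannon [5] found the capacity with causal channel state information (CSI), and Gelfand and Pinsker [6] found it with noncausal CSI.

Emadi, Khormuji, Skoglund and Aref [1] combined overhearing with distributed noncausal CSI. Their achievable region is built from three layers of Gelfand–Pinsker coding and contains many earlier regions, but it comes without a converse. Philosof and Zamir [7] had shown that linear codes can outperform random binning even without overhearing. Zaidi *et al.* [8] gave lower and upper bounds for the relay channel with an informed source. Wang [9] found the capacity region of the Gaussian doubly dirty MAC with cooperation links to within a constant number of bits. Such additive guarantees give no information once the rates fall below the gap.

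For networks without state, Kosut and Kliewer [10, Sec. VI-A] characterized when a positive rate is possible. The size of a small positive rate is more delicate. For the modulo-sum relay channel, Aleksic, Razaghi and Yu [11] found a capacity strictly below the cut-set bound. Upper bounds that improve on the cut-set bound for wider classes of relay channels without encoder CSI appear in [12], [13].

In this paper we determine when the rate of a user of the state-dependent GMAC must be zero. For two users and probabilities bounded away from zero, we also determine its order. The answer involves a mechanism that is absent from [1]. One encoder forwards a function of an observation from which it can decode nothing. The other encoder has already corrected that observation for the state that will affect the forwarded symbol. The rate obtained is the product of two link capacities. Our main contribution is a converse showing that this mechanism, direct transmission and decode-and-forward together achieve the order of the capacity. We know of no earlier characterization of this kind for the general GMAC, even without state.

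The converse uses the Csiszár sum identity as in [6], a Doeblin-type contraction of divergence (see [14]), and an auxiliary receiver in the sense of Gohari and Nair [15], [13]. The principle that advance knowledge of a state is limited by the link through which it arrives appears in Gossner, Hernández and Neyman [16].

*Organization:* Section II gives the model. Section III treats two users and makes the comparison with [1]. Section IV treats $K$ users and the binary family, and Section V concludes. The two-user converse is proved in the appendices.

*Notations:* Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, $h$ is binary entropy, and $q*r=q(1-r)+r(1-q)$. The norm $\|\cdot\|$ is the $\ell_1$ norm. We write $\mu\mathsf K$ for the output pmf of a channel $\mathsf K$ with input pmf $\mu$. Also, $X^t=(X_1,\dots,X_t)$ and $X_{t+1}^n=(X_{t+1},\dots,X_n)$.

## II. Channel Model

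A $K$-user state-dependent GMAC has finite alphabets, a pmf $p(s)$ on states $s=(s_1,\dots,s_K)$, and a memoryless law
$$W(y_1,\dots,y_K,y\,|\,x_1,\dots,x_K,s).$$
Subscripts on $W$ denote marginals. The states are i.i.d. over time, and only states of positive probability are considered. The messages are uniform and independent of each other and of the states. Encoder $k$ sends
$$x_{k,t}=\varphi_{k,t}(m_k,s_k^n,y_k^{t-1}),$$
and the receiver decodes all messages from $y^n$. There are no cost constraints.

The capacity region $\mathcal C$ is defined by vanishing average error probability, and $C_k$ is the largest $R_k$ in $\mathcal C$. Private randomness does not change $\mathcal C$, since it can be fixed to its best value. For the same reason, $C_k$ is attained with the other messages fixed. The model of [1] is the case $K=2$, with our $S_k$ equal to their $(S_0,S_k)$ and our $Y$ equal to their $Y_3$.

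Fix an arbitrary letter $0$ in each input alphabet, and call an encoder *idle* if it always sends $0$. If the encoders outside a set $\mathcal T$ are idle, the others face the memoryless channel
$$W^{\mathcal T}(\cdot|x_{\mathcal T},s_{\mathcal T})=\sum_{s_{\mathcal T^c}}p(s_{\mathcal T^c}|s_{\mathcal T})\,W(\cdot|x_{\mathcal T},0,s).\tag{1}$$

For $0<\kappa\le 1/2$, the GMAC is **$\kappa$-positive** if all entries of $W$ and all nonzero entries of $p$ are at least $\kappa$. Its joint output alphabet then has at most $1/\kappa$ letters. We write $f\lesssim g$ if $f\le\kappa^{-c}g$ for an absolute constant $c$, and $f\asymp g$ if $f\lesssim g\lesssim f$.

If the rows of a point-to-point channel have $\ell_1$-diameter $\delta$, then
$$\delta^2/8\ \le\ \text{capacity}\ \le\ \delta^2/\kappa .\tag{2}$$
The first inequality is Pinsker's inequality applied to two equiprobable rows. The second requires entries at least $\kappa$ and follows from $D(P\|Q)\le\sum(P-Q)^2/Q$.

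## III. The Order of the Two-User Capacity Region

Let $K=2$ and $\bar k=3-k$. A Shannon strategy is a map $f_k:\mathcal S_k\to\mathcal X_k$. Define
$$\begin{aligned}
A_k&=\max I(F_k;Y|F_{\bar k}), & B_k&=\max I(X_k;Y_{\bar k},Y|X_{\bar k},S),\\
G_k&=\max I(X_k;Y|X_{\bar k},S), & L_k&=\max I(X_k;Y_{\bar k}|X_{\bar k},S).
\end{aligned}$$
The first maximum is over random strategies $(F_1,F_2)$ independent of $S$, with $X_j=F_j(S_j)$. The others are over $p(x_1,x_2|s)$. Thus $A_k$ measures the direct link, $G_k$ the direct link with the whole state revealed, $L_k$ the overhearing link, and $B_k$ the broadcast cut.

**Theorem 1.** *For every $\kappa$-positive two-user GMAC and $k\in\{1,2\}$,*
$$C_k\ \asymp\ \Phi_k:=A_k+\min\{L_k,A_{\bar k}\}+B_1G_2+B_2G_1.\tag{3}$$
*Consequently, there is an absolute constant $c$ such that the rectangle $\mathcal R=[0,\Phi_1]\times[0,\Phi_2]$ satisfies $\kappa^{c}\mathcal R\subseteq\mathcal C\subseteq\kappa^{-c}\mathcal R$.*

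**Remark 1.** The factor does not depend on the input alphabets or on how small the eight link quantities are. The theorem is informative when some of them are small compared with a power of $\kappa$. We have not optimized $c$. Table I lists special cases. Its entries use $B_k\lesssim1$, and $A_k\asymp G_k$ when encoder $k$ knows the whole state.

**Table I.** Special cases of Theorem 1, all for $\kappa$-positive channels.

| Channel model | Order of $C_1$ |
|---|---|
| Relay channel or GMAC without state | $G_1+\min\{L_1,G_2\}+B_1G_2$ |
| Full CSI at both encoders | $G_1+\min\{L_1,G_2\}+B_1G_2$ |
| Full CSI at encoder 1 | $G_1+\min\{L_1,A_2\}+B_1G_2$ |
| Distributed CSI, no overhearing | $A_1+G_1G_2$ |

The product terms are achieved by the following scheme, which we state for any number of users.

**Lemma 1.** *Let $\mathcal T=\{k_1,\dots,k_m\}$ and $\mathcal D_i=\{k_{i+1},\dots,k_m\}$. For each $i$, choose input vectors $x^{i,+},x^{i,-}$ for $\mathcal T$ that agree outside coordinate $k_i$, a value $s^i$ of $S_{\mathcal T}$, and a value $o^i$ of $(Y,Y_{\mathcal D_i})$. Put*
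$$\Delta_i=\tfrac12\,p(s^i)\big[W^{\mathcal T}(o^i|x^{i,+},s^i)-W^{\mathcal T}(o^i|x^{i,-},s^i)\big].$$
*Then $C_k\ge\frac2m\prod_i\Delta_i^2$ for every $k\in\mathcal T$.*

*Proof.* We use blocks of $m$ slots, with the encoders outside $\mathcal T$ idle. In each block, encoder $j\in\mathcal T$ holds a code symbol $u_j\in\{\pm1\}$.

**Local tests:** Encoder $j$ passes test $i$ if, in slot $i$, its state equals its coordinate of $s^i$ and, when $j\in\mathcal D_i$, its output equals its coordinate of $o^i$. Let $\iota_j$ be the indicator that it passes all $m$ tests. Encoder $k_i$ knows $\iota_{k_i}$ before slot $i$, because it knows its states noncausally and tests its outputs only in earlier slots.

**Encoding:** Encoder $k_i$ draws a sign $\xi_i$ with probability $\frac12(1+\xi_iu_{k_i}\iota_{k_i})$. The input in slot $i$ is $x^{i,\xi_i}$. No other encoder needs to know $\xi_i$.

**Decoding:** The receiver records whether $Y$ equals its coordinate of $o^i$ in every slot $i$. Let $\psi(u)$ be the probability of this event.

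The joint pmf of a block is the product of the state and channel probabilities of the slots, multiplied by $\prod_i\frac12(1+\xi_iu_{k_i}\iota_{k_i})$. Hence $\psi$ is multilinear in $u$. In the coefficient of $\prod_ju_j$, every test is imposed and each $\xi_i$ has weight $\xi_i/2$. The sum defining this coefficient therefore factors over the slots and equals $\prod_i\Delta_i$.

The same coefficient is the average of $\psi(u)\prod_ju_j$ over $u$. So for each $k$ we can fix the other symbols in such a way that flipping $u_k$ changes $\psi$ by at least $2\prod_i|\Delta_i|$. Successive blocks then form a binary memoryless channel of diameter at least $4\prod_i|\Delta_i|$, and (2) applies. ∎

*Proof of Theorem 1.* Let
$$Q_{f_1f_2}=\sum_sp(s)\,W_Y(\cdot|f_1(s_1),f_2(s_2),s).$$
Let $a_k$ be the largest $\ell_1$ change in $Q_{f_1f_2}$ caused by changing $f_k$ alone. Let $b_k$, $g_k$ and $l_k$ be the largest $\ell_1$ changes in $W_{Y_{\bar k}Y}(\cdot|x,s)$, $W_Y(\cdot|x,s)$ and $W_{Y_{\bar k}}(\cdot|x,s)$, respectively, caused by changing $x_k$ alone. Then $a_k\le g_k\le b_k\le2$. By (2) and $p(s)\ge\kappa$,
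$$A_k\asymp a_k^2,\qquad B_k\asymp b_k^2,\qquad G_k\asymp g_k^2,\qquad L_k\asymp l_k^2.\tag{4}$$
By symmetry it suffices to treat $k=1$.

**Direct transmission:** Coding over Shannon strategies, with the best fixed $f_2$, achieves $A_1$.

**Decode-and-forward:** Let $x_1,x_1',x_2,s$ attain $l_1$. Encoder 2 sends $x_2$ and observes $(Y_2,S_2)$. Encoder 1 uses two strategies that differ only at $s_1$, where they send $x_1$ and $x_1'$. The two observed pmfs are at least $\kappa l_1$ apart, so encoder 2 can decode at a rate $\gtrsim L_1$. In a second phase it forwards the message at rate $A_2$. Thus $C_1\gtrsim\min\{L_1,A_2\}$.

**Product terms:** Apply Lemma 1 with $(k_1,k_2)=(1,2)$. Take the inputs and states attaining $b_1$ and $g_2$, and the output letters whose probabilities change most. Then $|\Delta_1|\ge\kappa^2b_1/2$ and $|\Delta_2|\ge\kappa^2g_2/2$, so $C_1\gtrsim B_1G_2$. The opposite order gives $C_1\gtrsim B_2G_1$.

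**Converse:** Appendices II and III show that every achievable pair satisfies
$$R_1+R_2\lesssim a_1^2+a_2^2+b_1^2g_2^2+b_2^2g_1^2,\tag{5}$$
$$R_1\lesssim a_1^2+l_1^2+b_1^2g_2^2+b_2^2g_1^2.\tag{6}$$
The smaller of these bounds gives $C_1\lesssim\Phi_1$. The statement about $\mathcal R$ follows by time sharing between $(C_1,0)$ and $(0,C_2)$. ∎

We now compare with [1]. For a channel in the model of that paper, let $R_{\rm GP}$ be the supremum of $R_1+R_2$ over the region of [1, Theorem 1]. We read its strict inequalities as non-strict, as the special cases listed there require.

**Proposition 1.** *If $A_1=A_2=0$, then $R_{\rm GP}=0$. For $\kappa$-positive channels, $R_{\rm GP}\asymp A_1+A_2$. Hence, for $\kappa$-positive channels with $A_1+A_2>0$, the sum capacity satisfies*
$$\frac{C_{\rm sum}}{R_{\rm GP}}\ \asymp\ 1+\frac{B_1G_2+B_2G_1}{A_1+A_2}.$$

*Proof.* Let $V=(U,V_1,V_2,V_{13},V_{23})$ collect the auxiliary variables of [1]. The last constraint of that region is $R_1+R_2\le I(V;Y)-I(V;S)$. The admissible pmfs satisfy $p(x_1,x_2|v,s)=p(x_1|v,s_1)p(x_2|v,s_2)$. Define
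$$\mathsf K_v(\cdot|s)=\sum_xp(x_1|v,s_1)\,p(x_2|v,s_2)\,W_Y(\cdot|x,s).$$
Then $P_{Y|V=v}=P_{S|V=v}\mathsf K_v$. Moreover, $p\mathsf K_v$ is a mixture of the pmfs $Q_{f_1f_2}$, so it lies within $a_1+a_2$ of $Q_{00}$. Lemma 2 of Appendix I gives
$$I(V;Y)\le\mathbb E\,D(P_{S|V}\mathsf K_V\|Q_{00})\le I(V;S)+2(a_1+a_2)^2/\kappa^3 .$$
If $a_1=a_2=0$, ordinary data processing gives $I(V;Y)\le I(V;S)$ without any positivity assumption.

Conversely, take $V_{k3}=F_k$, let the other auxiliary variables be constant, and fix the best $f_{\bar k}$. This gives $R_{\rm GP}\ge A_k$. The last claim follows from (3). ∎

## IV. The State-Dependent GMAC with $K$ Users

### A. A necessary and sufficient condition for a positive rate

For $\emptyset\ne\Omega\subseteq\mathcal T$, define on the channel $W^{\mathcal T}$
$$\Gamma(\mathcal T,\Omega)=\max_{p(x_{\mathcal T}|s_{\mathcal T})}I(X_\Omega;Y,Y_{\mathcal T\setminus\Omega}\,|\,X_{\mathcal T\setminus\Omega},S_{\mathcal T}),\qquad
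\Gamma_k=\max_{\mathcal T\ni k}\ \min_{\emptyset\ne\Omega\subseteq\mathcal T}\Gamma(\mathcal T,\Omega).$$
The minimum includes cuts that do not separate user $k$ from the receiver. A group of encoders may treat its states as known only if every member of the group can reach the receiver.

**Theorem 2.** *For every $K$-user GMAC, $C_k>0$ if and only if $\Gamma_k>0$. If $\Gamma_k=0$, then $Y^n$ is independent of $M_k$ under every code. If $\Gamma_k>0$, some code of length at most $K$ makes them dependent. If the channel is $\kappa$-positive, then*
$$\frac2K\Big(\frac{\kappa^5\,\Gamma_k}{4K^2}\Big)^{K}\ \le\ C_k\ \le\ \frac{2^{K+3}}{\kappa^2}\,\Gamma_k.\tag{7}$$

*Proof.* Let $\delta(\mathcal T,\Omega)$ be the largest $\ell_1$ change in the law of $(Y,Y_{\mathcal T\setminus\Omega})$ under $W^{\mathcal T}$ caused by changing $x_\Omega$. It vanishes exactly when $\Gamma(\mathcal T,\Omega)$ does. In the $\kappa$-positive case, (2) gives
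$$\kappa\,\delta^2/8\le\Gamma(\mathcal T,\Omega)\le\delta^2/\kappa.\tag{8}$$

**Achievability:** Let $\mathcal T$ attain $\Gamma_k>0$, and let $m=|\mathcal T|$. We choose $k_m,k_{m-1},\dots,k_1$ in turn. Given $\mathcal D_i$, put $\Omega=\mathcal T\setminus\mathcal D_i$ and take two input vectors attaining $\delta=\delta(\mathcal T,\Omega)$. Pass from one to the other by changing one coordinate at a time. Some coordinate $k_i\in\Omega$ changes the law of $(Y,Y_{\mathcal D_i})$ by at least $\delta/K$.

We can therefore arrange $\Delta_i\neq0$ in Lemma 1. In the $\kappa$-positive case we can arrange $|\Delta_i|\ge\kappa^2\delta/(2K)$, so that $1\ge\Delta_i^2\ge\kappa^5\Gamma_k/(4K^2)$. Lemma 1 and its block of $m\le K$ slots give all the achievability claims.

**Converse:** Fix a code. Let $\mathbb P_{\mathcal T}$ denote probability when the encoders outside $\mathcal T$ are replaced by idle ones. Start with $\mathcal T=\{1,\dots,K\}$. While $k\in\mathcal T$, choose a nonempty $\Omega\subseteq\mathcal T$ with $\Gamma(\mathcal T,\Omega)\le\Gamma_k$ and pass to $\mathcal T'=\mathcal T\setminus\Omega$. After at most $K$ steps encoder $k$ is idle, and $Y^n$ is then independent of $M_k$.

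Consider one step. Condition on the messages, on $S_{\mathcal T}^n$, and on the past of $(Y,Y_{\mathcal T'})$. This fixes the current input $x_{\mathcal T'}$. Under $\mathbb P_{\mathcal T'}$, the next symbol of $(Y,Y_{\mathcal T'})$ is drawn from $W^{\mathcal T}$ with $x_\Omega=0$. Under $\mathbb P_{\mathcal T}$, its law is a mixture over $x_\Omega$. The two laws differ by at most $\delta=\delta(\mathcal T,\Omega)$. If $\Gamma_k=0$, no step changes the joint law of the messages and $Y^n$, which proves independence.

In the $\kappa$-positive case, the likelihood ratio of the two processes has second moment at most $(1+\delta^2/\kappa)^n\le e^{n\tau}$ under $\mathbb P_{\mathcal T'}$, where $\tau=8\Gamma_k/\kappa^2$. Let $\mathcal E$ be the event that $M_k$ is decoded correctly. The Cauchy–Schwarz inequality gives
$$-\log\mathbb P_{\mathcal T'}(\mathcal E)\le-2\log\mathbb P_{\mathcal T}(\mathcal E)+n\tau .$$
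After the last step, $\mathcal E$ has probability at most $e^{-nR_k}$. Hence $nR_k\le2^K(n\tau-\log\mathbb P(\mathcal E))$, and letting $\mathbb P(\mathcal E)\to1$ proves (7). ∎

**Remark 2.** For two users, the condition is $A_k+B_1G_2+B_2G_1>0$, with no positivity assumption. Indeed, the cut of $\{k\}$ can be positive only if $A_k>0$. The three cuts of $\{1,2\}$ are positive exactly when $B_1$, $B_2$ and $G_1+G_2$ are positive, and $G_j\le B_j$.

### B. A binary GMAC with masked overhearing

Let all inputs be binary. Encoder 1 knows $S_1=(\Theta_1,\dots,\Theta_K)$, which consists of independent fair bits. The other encoders have no CSI, and $Y_1$ is constant. The channel draws independent fair bits $\Lambda_1,\dots,\Lambda_{K-1}$ and independent noises $N_k\sim\mathrm{Bernoulli}(q_k)$, with $q_k\le1/2$. With $E_k=X_k\oplus\Theta_k\oplus N_k$, its outputs are
$$Y_{k+1}=E_k\oplus\Lambda_k\quad(k<K),\qquad Y=(\Lambda_1,\dots,\Lambda_{K-1},E_K).\tag{9}$$
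Each encoder on its own overhears pure noise.

**Proposition 2.** *The capacity region of (9) consists of the nonnegative rates with*
$$R_1+\dots+R_K\le\log2-h(q_1*\dots*q_K).$$
*Under every code of length less than $K$, the receiver's output is independent of the messages.*

*Proof.* Let $c_{k,t}$ be the code symbols of user $k$. The encoders send
$$X_{1,t}=c_{1,t}\oplus\bigoplus_{k=1}^K\Theta_{k,t+k-1},\qquad X_{k,t+k-1}=c_{k,t}\oplus Y_{k,t+k-2}\quad(k\ge2).$$
The receiver adds the masks $\Lambda_{k,t+k-1}$ to $E_{K,t+K-1}$. It obtains $\bigoplus_kc_{k,t}$ through a binary symmetric channel with crossover probability $q_1*\dots*q_K$. Time sharing gives the stated region.

For the converse, let boldface denote length-$n$ sequences, and let $\Xi$ collect all messages and masks. We show by induction that
$$H(\mathbf E_k|\Xi,\boldsymbol\Theta_{>k})\ge n\,h(q_1*\dots*q_k).\tag{10}$$
For $k=1$, the noise $\mathbf N_1$ alone gives this. Since $\mathbf X_{k+1}$ is a function of $(\Xi,\mathbf E_k)$,
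$$\begin{aligned}
H(\mathbf X_{k+1}\oplus\boldsymbol\Theta_{k+1}|\Xi,\boldsymbol\Theta_{>k+1})
&\ge H(\boldsymbol\Theta_{k+1}|\Xi,\boldsymbol\Theta_{>k+1},\mathbf E_k)\\
&=n\log2-H(\mathbf E_k|\Xi,\boldsymbol\Theta_{>k+1})+H(\mathbf E_k|\Xi,\boldsymbol\Theta_{>k})\\
&\ge n\,h(q_1*\dots*q_k).
\end{aligned}$$
Mrs. Gerber's lemma [17] states that adding independent i.i.d. Bernoulli$(q)$ noise to a binary sequence of conditional entropy at least $nh(r)$, with $r\le1/2$, gives conditional entropy at least $nh(r*q)$. This proves (10) for $k+1$. At $k=K$, Fano's inequality gives the converse.

Finally, we claim that the first $k-1$ symbols of $\mathbf E_k$ are uniform and independent of $(\Xi,\boldsymbol\Theta_{>k})$. This is trivial for $k=1$. Those symbols and $\Xi$ determine the first $k$ symbols of $\mathbf X_{k+1}$, so $\boldsymbol\Theta_{k+1}$ acts on the latter as a one-time pad. This proves the claim for $k+1$. The case $k=K$ is the last assertion. ∎

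**Remark 3.** For $K=2$, the channel (9) has $A_1=A_2=L_1=L_2=G_1=0$. Proposition 1 gives $R_{\rm GP}=0$, whereas the sum capacity is one bit when $q_1=q_2=0$. For $q_1=q_2=\frac12-\epsilon$, the sum capacity is asymptotic to $8\epsilon^4$ as $\epsilon\to0$. The cut-set bound with the state revealed to the receiver is asymptotic to $2\epsilon^2$. Neither that bound nor $R_{\rm GP}$ has the right order, and the product $B_1G_2$ does.

**Remark 4.** Both exponents in (7) are best possible. For $q_k=\frac12-\epsilon\ge\frac14$, the channel (9) is $8^{-K}$-positive. Every cut of the full set contains a hop, so $\Gamma_k\ge2\epsilon^2$, while $C_k$ has order $\epsilon^{2K}$. At the other extreme, a point-to-point channel has $C_k=\Gamma_k$.

**Remark 5.** The factor in Theorem 1 cannot be replaced by one that depends only on the alphabets. Take (9) with $K=2$ and no noise. Let it operate only when a Bernoulli$(\eta)$ state, known to both encoders and included in $Y$, equals one. Otherwise let the remaining outputs be pure noise. Then $C_k\ge\eta\log2$, while $\Phi_k=(\eta\log2)^2$.

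## V. Conclusions

We gave a single-letter test for a positive rate on every finite-alphabet state-dependent GMAC. For two-user $\kappa$-positive channels, we determined the capacity region up to a factor polynomial in $1/\kappa$. At this precision, the sum-rate of the multi-layer Gelfand–Pinsker scheme lacks exactly the term $B_1G_2+B_2G_1$. Blocks of two channel uses achieve this term, and no longer strategy improves the order. For three or more users, the order within the range (7) remains open.

## Appendix I

We use Pinsker's inequality $\|P-Q\|^2\le2D(P\|Q)$ and the Csiszár sum identity [18]
$$\sum_tI(\alpha_t;\beta^{t-1}|\Xi,\alpha_{t+1}^n)=\sum_tI(\alpha_{t+1}^n;\beta_t|\Xi,\beta^{t-1}),\tag{11}$$
which holds for arbitrary finite random variables. We also use
$$I(\alpha;\beta|\Xi)\le\mathbb E\,D(P_{\beta|\alpha,\Xi}\|Q)\quad\text{for any pmf $Q$ determined by $\Xi$}.\tag{12}$$

**Lemma 2.** *Let all entries of the channel $\mathsf K$ and of the pmf $Q$ be at least $\lambda>0$. For pmfs $\mu,\nu,P$, put $\epsilon=\|P-\mu\mathsf K\|+\|Q-\nu\mathsf K\|$. Then*
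$$D(P\|Q)\le(1-\lambda)D(\mu\|\nu)+2\epsilon^2/\lambda^3 .$$

*Proof.* If $\epsilon>\lambda$, then $D(P\|Q)\le\log(1/\lambda)\le\epsilon^2/\lambda^3$. Suppose that $\epsilon\le\lambda$. Let $\theta$ be $\lambda$ times the number of output letters, and write $\mathsf K=(1-\theta)\mathsf K'+\lambda$ entrywise, where $\mathsf K'$ is a channel. Then
$$P=(1-\theta)\mu\mathsf K'+(\lambda+e),\qquad Q=(1-\theta)\nu\mathsf K'+(\lambda+e').$$
The vectors $e,e'$ each sum to zero and $\|e\|+\|e'\|=\epsilon$, so their entries are at most $\lambda/2$ in magnitude. The log-sum and data processing inequalities give
$$D(P\|Q)\le(1-\theta)D(\mu\|\nu)+\sum_y\frac{(e(y)-e'(y))^2}{\lambda+e'(y)}\le(1-\lambda)D(\mu\|\nu)+\frac{2\epsilon^2}{\lambda}.\qquad∎$$

From now on the channel has two users and is $\kappa$-positive. Write
$$W_Y(\cdot|x_1,x_2,s)=W_Y(\cdot|0,0,s)+w_1(x_1,s)+w_2(x_2,s)+w_{12}(x_1,x_2,s),\tag{13}$$
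where $w_1(x_1,s)=W_Y(\cdot|x_1,0,s)-W_Y(\cdot|0,0,s)$, the vector $w_2$ is defined symmetrically, and $w_{12}$ is the remainder.

**Lemma 3.** *We have $\|w_{12}\|\le2\min\{a_1,a_2\}/\kappa$. For any random variables $(U,X_1,S)$ with $S\sim p$,*
$$\mathbb E\big\|\mathbb E[w_1(X_1,S)|U]\big\|^2\le2a_1^2/\kappa^2+4g_1^2\,I(S_2;U,X_1|S_1).$$
*The same holds with the users exchanged.*

*Proof.* Let $f_k$ equal $x_k$ at $s_k$ and $0$ elsewhere. Then
$$Q_{f_1f_2}-Q_{f_10}-Q_{0f_2}+Q_{00}=p(s)\,w_{12}(x_1,x_2,s),$$
which gives the first claim. Also,
$$Q_{f_10}-Q_{00}=p(s_1)\sum_{s_2}p(s_2|s_1)\,w_1(x_1,s),$$
so the last sum has norm at most $a_1/\kappa$. Since $\|w_1\|\le g_1$,
$$\big\|\mathbb E[w_1|U,X_1,S_1]\big\|\le a_1/\kappa+g_1\big\|P_{S_2|U,X_1,S_1}-p(\cdot|S_1)\big\|.$$
Square this, and apply the inequalities of Pinsker and Jensen. ∎

## Appendix II

We prove (5). Put $M=(M_1,M_2)$, $J_t=(Y_{1,t},Y_t)$ and $\Xi=(M,S_1^n)$.

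*Step 1: advance knowledge of the other encoder's state.* Let
$$\mathcal H_t=(\Xi,J^{t-1},S_{2,t+1}^n),\qquad\sigma_t=I(S_{2,t};\mathcal H_t|S_{1,t}).$$
Because the states are i.i.d., $\sigma_t=I(S_{2,t};J^{t-1}|\Xi,S_{2,t+1}^n)$. Define
$$\mathsf K_t(\cdot|s_2)=W_{Y_1Y}(\cdot|X_{1,t},0,S_{1,t},s_2),\qquad Q_t=p(\cdot|S_{1,t})\,\mathsf K_t .\tag{14}$$
Both are determined by $(\Xi,J^{t-1})$. The pmf $P_{J_t|\mathcal H_t}$ equals $\mathbb E[W_{Y_1Y}(\cdot|X_{1,t},X_{2,t},S_t)|\mathcal H_t]$, so it lies within $b_2$ of $P_{S_{2,t}|\mathcal H_t}\mathsf K_t$. By (11), (12) and Lemma 2,
$$\sum_t\sigma_t\le\sum_t\mathbb E\,D(P_{J_t|\mathcal H_t}\|Q_t)\le(1-\kappa)\sum_t\sigma_t+2nb_2^2/\kappa^3 .$$
Hence $\sum_t\sigma_t\lesssim nb_2^2$. The quantities $\sigma_t'$ obtained by exchanging the users satisfy $\sum_t\sigma'_t\lesssim nb_1^2$.

*Step 2: the receiver.* Let $U_t=(M,Y^{t-1},S_{t+1}^n)$. By the chain rule, (11) and (12),
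$$\begin{aligned}
I(M;Y^n)&=\sum_t\big[I(M,S_{t+1}^n;Y_t|Y^{t-1})-I(S_t;U_t)\big]\\
&\le\sum_t\big[\mathbb E\,D(P_{Y_t|U_t}\|Q_{00})-I(S_t;U_t)\big].
\end{aligned}$$
Take $\mathsf K(\cdot|s)=W_Y(\cdot|0,0,s)$, so that $Q_{00}=p\mathsf K$. By (13),
$$P_{Y_t|U_t}-P_{S_t|U_t}\mathsf K=e_t:=\mathbb E[w_1+w_2+w_{12}|U_t],$$
with the arguments taken at time $t$. Lemma 2 gives $I(M;Y^n)\lesssim\sum_t\mathbb E\|e_t\|^2$.

The pair $(U_t,X_{1,t})$ is a function of $\mathcal H_t$, and the symmetric statement holds for user 2. Lemma 3 therefore gives
$$\mathbb E\|e_t\|^2\lesssim a_1^2+a_2^2+g_1^2\sigma_t+g_2^2\sigma_t' .$$
Step 1 and Fano's inequality yield (5). ∎

## Appendix III

We prove (6). Fix $M_2$ to its best value and write $M=M_1$. Define $J_t$, $\Xi$, $\mathsf K_t$ and $Q_t$ as in Appendix II. Let $X_t=(X_{1,t},X_{2,t})$ and $O_t=(Y_{1,t},Y_{2,t},Y_t)$.

*An auxiliary receiver.* We simulate a slightly cleaner copy of $Y$ without using $X_1$. Let
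$$\mathsf T(y|y_2,x,s)=\frac{W_{Y_2Y}(y_2,y|x,s)}{W_{Y_2}(y_2|x,s)}\ge\kappa,$$
and let $\mathsf T_0$ be $\mathsf T$ with $x_1$ replaced by $0$. Corresponding rows of $\mathsf T$ and $\mathsf T_0$ differ by at most $2b_1/\kappa$. Put $\lambda=\kappa/2$ and $\theta=\lambda|\mathcal Y|\le1/2$, and define
$$\tilde{\mathsf T}=\frac{\mathsf T_0-\lambda}{1-\theta},\qquad r(\cdot|s)=\frac{W_Y(\cdot|0,0,s)-\lambda}{1-\theta},\qquad\mathsf N(y|z)=(1-\theta)\mathbf 1\{y=z\}+\lambda .$$
These are channels with all entries at least $\lambda$, and $\tilde{\mathsf T}\mathsf N=\mathsf T_0$.

Given the whole transmission, draw $Z_t\sim\tilde{\mathsf T}(\cdot|Y_{2,t},X_{2,t},S_t)$ independently for each $t$. Let
$$\mathcal P_t=(M,S^n,O^{t-1}),\qquad\mathcal P_t^+=(\mathcal P_t,Z_{t+1}^n).$$
The past $\mathcal P_t$ determines $X_t$, and $P_{Z_t|\mathcal P_t,Z^{t-1}}=P_{Z_t|\mathcal P_t}=W_{Y_2}(\cdot|X_t,S_t)\tilde{\mathsf T}$. Replacing $X_{1,t}$ by $0$ changes this pmf by at most $l_1$ and turns it into $(W_Y(\cdot|0,X_{2,t},S_t)-\lambda)/(1-\theta)$. Hence
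$$\|P_{Z_t|\mathcal P_t}-r(\cdot|S_t)\|\le\rho:=l_1+2g_2.\tag{15}$$

*Step 1: information that passes through encoder 2.* Let $\beta_t=I(J_t;Z_{t+1}^n|\mathcal P_t,Y_{2,t})$. The sequence $Z^n$ is generated from $(S^n,Y_2^n)$ and independent randomness. Data processing and the chain rule give
$$\begin{aligned}
I(M;Z^n)+\sum_t\beta_t&\le I(M;Y_2^n|S^n)+\sum_tI(J_t;Y_{2,t+1}^n|M,S^n,J^{t-1},Y_2^t)\\
&=\sum_tI(M,J^{t-1};Y_{2,t}|S^n,Y_2^{t-1})\\
&\le\sum_tI(X_{1,t};Y_{2,t}|X_{2,t},S_t)\le nL_1\lesssim nl_1^2 .
\end{aligned}\tag{16}$$

*Step 2: what the future of $Z$ reveals about the current outputs.* Let $\gamma_t=I(O_t;Z_{t+1}^n|\mathcal P_t)$. By (11) and (12),
$$\sum_t\gamma_t=\sum_tI(Z_t;O^{t-1}|M,S^n,Z_{t+1}^n)\le\sum_t\mathbb E\,D\big(P_{Z_t|\mathcal P_t^+}\,\big\|\,r(\cdot|S_t)\big).$$
Regard $\tilde{\mathsf T}$ as a channel with input $O_t$, so that $P_{Z_t|\mathcal P_t^+}=P_{O_t|\mathcal P_t^+}\tilde{\mathsf T}$. Apply Lemma 2 with $\mu=P_{O_t|\mathcal P_t^+}$ and $\nu=P_{O_t|\mathcal P_t}$. By (15), the $t$-th term is at most $(1-\lambda)\gamma_t+2\rho^2/\lambda^3$. Thus $\sum_t\gamma_t\lesssim n\rho^2$. By Pinsker's inequality,
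$$\delta_t:=\|P_{O_t|\mathcal P_t^+}-W(\cdot|X_t,S_t)\|\quad\text{satisfies}\quad\sum_t\mathbb E\,\delta_t^2\lesssim n\rho^2 .\tag{17}$$

*Step 3: knowledge of the state of encoder 2.* Let $\Sigma_t=(S_{2,t},Z_t)$, and now set
$$\mathcal H_t=(\Xi,J^{t-1},\Sigma_{t+1}^n),\qquad\sigma_t=I(S_{2,t};\mathcal H_t|S_{1,t}).$$
Put $\pi_t(s_2,z)=p(s_2|S_{1,t})\,r(z|S_{1,t},s_2)$. Data processing gives
$$\sigma_t\le\mathbb E\,D(P_{\Sigma_t|\mathcal H_t}\|\pi_t)=\mathbb E\,D(P_{\Sigma_t|\Xi,\Sigma_{t+1}^n}\|\pi_t)+I(\Sigma_t;J^{t-1}|\Xi,\Sigma_{t+1}^n).$$
The first terms on the right sum to
$$\mathbb E\,D\Big(P_{\Sigma^n|\Xi}\,\Big\|\,\prod_t\pi_t\Big)=\mathbb E\,D\Big(P_{Z^n|M,S^n}\,\Big\|\,\prod_tr(\cdot|S_t)\Big)\le n\rho^2/\lambda .$$
The inequality uses the chain rule in forward time, convexity and (15).

By (11) and (12), the second terms sum to at most $\sum_t\mathbb E\,D(P_{J_t|\mathcal H_t}\|Q_t)$. Since $\mathcal H_t$ is a function of $\mathcal P_t^+$,
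$$\|P_{J_t|\mathcal H_t}-P_{S_{2,t}|\mathcal H_t}\mathsf K_t\|\le b_2+\mathbb E[\delta_t|\mathcal H_t].$$
Lemma 2 now gives
$$\sum_t\sigma_t\le\frac{n\rho^2}{\lambda}+(1-\kappa)\sum_t\sigma_t+\frac4{\kappa^3}\sum_t\big(b_2^2+\mathbb E\,\delta_t^2\big).$$
Using (17) and $g_2\le b_2$, we obtain
$$\sum_t\sigma_t\lesssim n(l_1^2+b_2^2).\tag{18}$$

*Step 4: comparison of the two receivers.* Let $V_t=(Y^{t-1},Z_{t+1}^n)$ and $U_t=(M,V_t)$. Telescoping $I(M;Y^t,Z_{t+1}^n)$ over $t$ gives
$$I(M;Y^n)-I(M;Z^n)=\sum_t\big[I(M;Y_t|V_t)-I(M;Z_t|V_t)\big].$$
Put $e_t=P_{Y_t|U_t}-P_{Z_t|U_t}\mathsf N$. By (12) and Lemma 2,
$$I(M;Y_t|V_t)\le\mathbb E\,D(P_{Y_t|U_t}\|P_{Z_t|V_t}\mathsf N)\le I(M;Z_t|V_t)+2\,\mathbb E\|e_t\|^2/\lambda^3 .$$
Therefore
$$I(M;Y^n)\le I(M;Z^n)+\frac2{\lambda^3}\sum_t\mathbb E\|e_t\|^2 .\tag{19}$$

To estimate $e_t$, evaluate $\mathsf T$ and $\mathsf T_0$ at $(X_t,S_t)$ and put
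$$\mu=P_{Y_{2,t}|\mathcal P_t^+},\qquad\nu=W_{Y_2}(\cdot|X_t,S_t),\qquad\nu_0=W_{Y_2}(\cdot|0,X_{2,t},S_t).$$
We have $P_{Z_t|\mathcal P_t^+}\mathsf N=\mu\mathsf T_0$, and $U_t$ is a function of $\mathcal P_t^+$. Hence $e_t$ is the conditional expectation, given $U_t$, of
$$P_{Y_t|\mathcal P_t^+}-\mu\mathsf T_0=\big(P_{Y_t|\mathcal P_t^+}-\mu\mathsf T\big)+(\mu-\nu)(\mathsf T-\mathsf T_0)+(\nu_0-\nu)\mathsf T_0+(\nu\mathsf T-\nu_0\mathsf T_0).$$
We bound the four terms separately.

- The first equals $\mathbb E[P_{Y_t|\mathcal P_t^+,Y_{2,t}}-P_{Y_t|\mathcal P_t,Y_{2,t}}\,|\,\mathcal P_t^+]$. By Pinsker's inequality, its mean squared norm is at most $2\beta_t$.
- The second has norm at most $2b_1\delta_t/\kappa$.
- The third has norm at most $l_1$.
- The fourth equals $w_1+w_{12}$. Since $(U_t,X_{1,t})$ is a function of $\mathcal H_t$, Lemma 3 shows that its conditional expectation has mean squared norm $\lesssim a_1^2+g_1^2\sigma_t$.

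Combining these bounds with (16)–(18) gives
$$\frac1n\sum_t\mathbb E\|e_t\|^2\lesssim l_1^2+b_1^2(l_1^2+g_2^2)+a_1^2+g_1^2(l_1^2+b_2^2).$$
Since $g_1\le b_1\le2$, inequalities (16) and (19), together with Fano's inequality, prove (6). ∎
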